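# Buffering Delay and Capacity of Traffic-Oblivious Access Points for Live Video Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an access point that serves $N$ live video streams with finite-state Markov traffic, over links with independent losses and immediate acknowledgments. It determines how much extra buffering delay a scheduler that sees only packets needs, in the worst case, to match the capacity that a scheduler seeing the traffic state has at the original delay bounds.

For a common delay bound $\tau$, a delay of $N(\tau-1)+1$ slots suffices to achieve the whole capacity region. For $N,\tau\ge2$, one slot less may not suffice. The policy needs no traffic model and has no tuning parameter.

For arbitrary delay bounds, each multiplied by an integer $\beta\ge 2$, the best policy loses a worst-case fraction $\Theta(1/\sqrt\beta)$ of the capacity. The upper bound is independent of the number of clients, the delay bounds, the link reliabilities and the traffic. The matching example uses dependent streams. The worst-case loss becomes $\Theta(1/\beta)$ for a common delay bound, and $\Theta(\min\{N/\beta,1/\sqrt\beta\})$ for $N\ge3$ clients with reliable links.

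## 1. Introduction

Live video is a demanding load for a wireless access point (AP). A packet is useful only before its playback time, encoders produce bursts, and transmissions fail at random. Receivers protect themselves by buffering. This gives the AP more time for each packet, but puts the viewer further behind the event.

Hou and Singh [1] posed two problems for this setting. The first is to describe the throughputs that are achievable with given buffering delays. The second is to achieve them by a simple policy that needs no traffic model, and for this they proposed Earliest Positive-Debt Deadline First (EPDF). At unchanged delay bounds, the second goal cannot be met in general. EPDF is not capacity achieving (Example 1), and an AP that sees the state of the traffic can beat every policy that sees only packets (Theorem 2).

In this paper, we determine how much extra buffering closes the gap. The benchmark is always the capacity region at the *original* delay bounds, and the policy is allowed longer ones.

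We first treat $N$ clients with a common delay bound $\tau$. Our policy sends the oldest packet first, and lets packets live longer when their client's debt ranks higher. With delay $N(\tau-1)+1$, it supports the entire capacity region, including its boundary, however bursty or slowly mixing the Markov traffic is. In the worst case this delay is optimal to the slot, even for independent streams and reliable links. The policy also has a service guarantee in every time window, so there is no frame size that trades short-term against long-term performance.

We then let the delay bounds differ and multiply each by the same integer $\beta\ge2$. A policy that prices admissions loses at most a fraction $\sqrt{6/\beta}$ of the capacity, for any number of clients. No policy that sees only packets has a better order in the worst case. The table lists the worst-case loss of the best such policy. The upper bounds use no traffic statistics, while the lower bounds hold even if the statistics are known. The lower bounds in the table use dependent streams.

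| Class of systems | Loss at least | Loss at most |
|---|---|---|
| Any delay bounds, any $N$ | $1/(20\sqrt\beta)$ | $\sqrt{6/\beta}$ |
| Common delay bound, any $N$ | $1/(4\beta+1)$ | $2/(\beta+2)$ |
| Any delay bounds, $N\ge3$ clients, reliable links | $\frac1{54}\min\{N/\beta,1/\sqrt\beta\}$ | $\min\{N/\beta,\sqrt{6/\beta}\}$ |

The positive results hold for an explicit polytope, defined by idle times, that contains the capacity region. They therefore also describe the capacity region up to a change in the buffering delay.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 defines the polytope. Sections 5 and 6 treat common and general delay bounds. Section 7 proves the last two rows of the table, and Section 8 concludes.

## 2. Related Work

Hou, Borkar, and Kumar [2] have characterized capacity by workloads and idle times when flows are synchronized and unbuffered. Hou and Singh [1] have added buffering and Markov traffic. We use their model and their truncated time debt. Deng et al. [3] have described the capacity region for unsynchronized flows through a Markov decision process of exponential size, and have reported that EPDF can be suboptimal. Tsanikidis and Ghaderi have given randomized policies that need no traffic model. For collocated links, these achieve a fraction $1-1/e$ of capacity when links are reliable [4], and between $1/2$ and $1-1/e$ when links have a common failure probability [5]. These guarantees use no extra delay, but they stay bounded away from one.

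Comparing an online policy that has extra resources with a clairvoyant one is a standard approach [6]. For weighted packets with deadlines, Chin and Fung [7] have proved a lower bound of $5/4$ on the competitive ratio, and Theorem 5(b) adapts their doubling construction. Jeżabek [8] has studied extra speed, and Böhm et al. [9] have studied lookahead. Chekuri and Moseley [10] have minimized the factor by which deadlines are stretched when every request must be served. Neely [11] has shown that queue-based control approaches a lookahead benchmark on arbitrary sample paths, but his bounds do not give each client a delay proportional to its own bound.

The result closest to Section 5 is due to Kim [12], who has shown that a doubled buffer is necessary and sufficient for optimality in a nonpreemptive FIFO queue with two packet values. Our policy is a form of such threshold reservation. It handles $N$ clients, unknown service times and changing priorities, and our converse allows reordering and preemption. Section 6 uses the marginal-cost rule and the dual variables that Anand, Garg, and Kumar [13] introduced for weighted flow time. Flow time with rejections has been studied by Bansal et al. [14].

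## 3. System Model

One AP serves clients $1,\dots,N$ in slots $t=1,2,\dots$, with at most one transmission per slot. An irreducible finite-state Markov chain $Z(t)$ determines how many packets each stream generates at the start of slot $t$. The streams may be dependent.

Packet $i$ belongs to client $n(i)$ and is generated in slot $r_i$. Its *age* in slot $t$ is $t-r_i$. Under delay bounds $\tau=[\tau_n]$, it may be sent only in its window $W_i=[r_i,r_i+\tau_{n(i)}-1]$. We write
$$s=\max_n\tau_n-1 .$$

A transmission to client $n$ succeeds with probability $p_n>0$, independently of everything else, and the AP learns the outcome at once. Equivalently, packet $i$ needs $\gamma_i$ attempts, where the $\gamma_i$ are independent and geometric with means $1/p_{n(i)}$. Links are *reliable* if every $p_n=1$.

A policy *supports* $q=[q_n]$ if, almost surely, the lower limit of each client's number of timely deliveries per slot is at least $q_n$. Put $w_n=q_n/p_n$ and $w(S)=\sum_{n\in S}w_n$. Let $u_n(t)$ indicate a transmission to $n$ in slot $t$, and let $U_S(I)$ count the transmissions to clients in $S$ during an interval $I$. By the strong law for martingales, $q$ is supported if and only if $\liminf U_{\{n\}}([1,T])/T\ge w_n$ almost surely for every $n$. We may therefore assume $\sum_nw_n\le1$.

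We distinguish three kinds of policy, all of which may randomize.

- An *informed* policy knows the chain and observes its current and past states, as well as the acknowledgments.
- An *online* policy observes only the packets generated so far and the acknowledgments. It may know the law of the traffic.
- An *oblivious* policy is an online policy that does not use this law.

As in the controlled Markov chain of [1, Section 4], the *capacity region* $\mathcal C(\tau)$ is the set of vectors that informed policies support.

**Definition 1.** The *debt* of client $n$ is given by $d_n(0)=0$ and
$$d_n(t)=[d_n(t-1)+w_n-u_n(t)]^+ .$$

This is the truncated time debt of [1] with frame size one. It changes by at most one per slot, and
$$U_{\{n\}}((a,b])\ge w_n(b-a)-d_n(b). \tag{1}$$
Hence $q$ is supported whenever all debts are $o(t)$ almost surely.

## 4. Bounding the Capacity Region

Fix the arrivals and the $\gamma_i$. An *assignment* gives each packet $i$ at most $\gamma_i$ slots of $W_i$, and uses no slot twice. Assignments always refer to the original delay bounds. Let $R_S(I)$ be the largest number of slots that can be assigned to the packets generated for $S$ during $I$. It is monotone in $I$, and for adjacent intervals $I,J$,
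$$R_S(I)\le|I|+s,\qquad R_S(I\cup J)\le R_S(I)+R_S(J). \tag{2}$$

For weights $c_n\ge0$, let $V(I,c)$ be the largest weight of an assignment of the packets generated in $I$, where a slot of client $n$ weighs $c_n$. The assignable sets of attempts form a transversal matroid, so the greedy algorithm is optimal [15]. Sort the weights as $c_{(1)}\ge\dots\ge c_{(N)}\ge c_{(N+1)}=0$, and let $S_j$ consist of the first $j$ clients. Then
$$V(I,c)=\sum_{j=1}^N(c_{(j)}-c_{(j+1)})R_{S_j}(I). \tag{3}$$

**Lemma 1.** *For each $S$, the ratio $R_S([1,T])/T$ converges almost surely to a constant $f(S)$. There is a constant $K_0$, depending on the system, such that for all $a<b$,*
$$E[R_S((a,b])\mid Z(a)]\ge f(S)(b-a)-K_0 .$$

*Proof.* Start the chain in its stationary distribution. By (2), Kingman's subadditive ergodic theorem [16] gives almost sure convergence to $f(S)=\inf_TE[R_S([1,T])]/T$. Every state has positive stationary probability, so the convergence holds from every initial state.

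Let $\phi_z(T)=E[R_S([1,T])\mid Z(0)=z]$, and let $H$ be the time taken to reach $z'$ from $z$. By (2),
$$R_S((H,H+T])\le R_S([1,T])+H+s .$$
Thus $\phi_{z'}(T)\le\phi_z(T)+EH+s$. Averaging over a stationary $z'$ proves the second claim. ∎

Earliest Deadline First (EDF), applied to $S$ alone, attains $R_S$ [17]. So $1-f(S)$ is the fraction of slots in which EDF idles when it serves only $S$. Define the *idle-time polytope*
$$\mathcal P(\tau)=\{q\ge0:\ w(S)\le f(S)\text{ for all }S\}.$$
Every policy with delay bounds $\tau$ has $U_S([1,T])\le R_S([1,T])$. Therefore
$$\mathcal C(\tau)\subseteq\mathcal P(\tau).$$
The same bound applies to a scheduler that knows all future arrivals.

Our converses rely on the following observation.

**Lemma 2.** *Let the traffic consist of i.i.d. cycles whose length has finite variance, and give the packets of client $n$ a value $v_n\ge0$. Suppose an informed policy that treats all cycles separately and alike has throughputs $q$ and delivers expected value $V^*$ per cycle. Suppose another policy delivers expected value at most $V'$ during each cycle, given the history before that cycle. Then it does not support $\rho q$ for any $\rho>V'/V^*$.*

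*Proof.* The values delivered in the cycles have bounded second moments. By the strong law for martingales, their average under the second policy has upper limit at most $V'$. Supporting $\rho q$ would require a lower limit of at least $\rho V^*$. ∎

## 5. The Common-Delay Case: Debt-Ranked Lifetimes and Their Optimality

In this section all clients have the delay bound $\tau=s+1$. Their traffic, reliabilities and requirements may differ.

The *Debt-Ranked Lifetime* (DRL) policy acts as follows in slot $t$.

1. Rank the clients by $d_n(t-1)$, from rank 1 for the smallest debt to rank $N$ for the largest, breaking ties arbitrarily.
2. For each $k$, discard the packets of the client of rank $k$ whose age exceeds $ks$.
3. Send the oldest remaining packet, if there is one, breaking ties in favor of higher rank.

DRL never sends a packet older than $Ns$, so it meets the delay bound $N(\tau-1)+1$. We first show that the clients of highest rank are jointly served almost as well as if they were alone.

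**Lemma 3.** *If a nonempty set $S$ holds the $|S|$ highest ranks in every slot of $I=(a,b]$, then*
$$U_S(I)\ge R_S(I)-(N+1)s .$$

*Proof.* Put $b'=b-Ns$. If $b'\le a$, the claim follows from (2). Otherwise, by (2), it suffices to prove $U_S(I)\ge R_S((a,b'])$.

Let $\theta=(N-|S|)s$. During $I$, the age limit is at most $\theta$ outside $S$ and at least $\theta+s$ inside $S$. Consider a packet of $S$ that is generated in a slot $r\in(a,b']$ and is never delivered. It is pending in every slot of $[r,e]$, where $e=r+\theta+s\le b$. Hence every packet sent up to slot $e$ was generated no later than $r$.

We claim that there is $r'<r$, possibly $-\infty$, such that the packets of $S$ generated in $(r',r]$ receive at least
$$r-\max\{r',a\}+s\ \ge\ R_S\big((\max\{r',a\},r]\big) \tag{4}$$
transmissions during $I$.

If every slot of $(a,e]$ serves $S$, take $r'=-\infty$. Otherwise let $t_0$ be the last slot of $(a,e]$ that does not serve $S$, and take $r'=t_0-\theta$. In slot $t_0$ the AP either idles or sends a packet from outside $S$, whose age is at most $\theta$. By rule 3, no packet of $S$ generated at or before $r'$ is then pending. In particular $r>r'$, since otherwise our undelivered packet would be pending. All slots of $(t_0,e]$ therefore serve packets of $S$ generated in $(r',r]$. There are $r-r'+s$ such slots, which proves the claim.

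Now let $r_1$ be the last slot of $(a,b']$ in which an undelivered packet of $S$ is generated. Let $r_2$ be the last such slot that is at most $r_1'$, and continue in this way. The intervals $(r_j',r_j]$ are disjoint, and (4) applies to each. Every other packet of $S$ generated in $(a,b']$ is delivered by slot $b$. It receives all its $\gamma_i$ transmissions in $I$, which no assignment can exceed. Summing gives $U_S(I)\ge R_S((a,b'])$. ∎

Define the largest overload up to time $T$ by
$$\Delta(T)=\max_{S,\ I\subseteq[1,T]}\big[w(S)|I|-R_S(I)\big]^+ ,$$
where $I$ ranges over intervals.

**Theorem 1.** *Under DRL, for every sequence of arrivals and transmission outcomes,*
$$d_n(t)\le2N\big(\Delta(T)+(N+1)s+1\big)\qquad\text{for all } n \text{ and all } t\le T. \tag{5}$$
*For Markov traffic, DRL supports every $q\in\mathcal P(\tau)$ with delay bound $N(\tau-1)+1$. Hence*
$$\mathcal C(\tau)\subseteq\mathcal P(\tau)\subseteq\mathcal C\big(N(\tau-1)+1\big).$$

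*Proof.* Put $G=\Delta(T)+(N+1)s+1$ and $B_k=Gk(2N+1-k)$. The differences $\delta_k=B_k-B_{k-1}=2G(N+1-k)$ satisfy $\delta_{k+1}=\delta_k-2G$. Write $d(S,t)=\sum_{n\in S}d_n(t)$. We show that $d(S,t)\le B_{|S|}$ for all $S$ and all $t\le T$. The case $|S|=1$ is (5).

Suppose that the first violation occurs at time $b$, for a set $S$ of size $k$. Let $a<b$ be the last earlier time with $d(S,a)\le B_k-G$. For $a<t<b$, all the bounds hold and $d(S,t)>B_k-G$. Applying them to $S\setminus\{n\}$ and to $S\cup\{n\}$ gives
$$d_n(t)>\delta_k-G\ge1\quad(n\in S),\qquad d_n(t)<\delta_{k+1}+G=\delta_k-G\quad(n\notin S).$$
So throughout $I=(a+1,b]$, the set $S$ holds the highest ranks and none of its debts is truncated. By Lemma 3,
$$d(S,b)=d(S,a+1)+w(S)|I|-U_S(I)\le(B_k-G+1)+\Delta(T)+(N+1)s=B_k .$$
This contradiction proves (5).

Now let $q\in\mathcal P(\tau)$. By (2) and Lemma 1, almost surely,
$$R_S((a,b])\ge R_S([1,b])-R_S([1,a])\ge f(S)(b-a)-o(T)$$
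uniformly in $a<b\le T$. Thus $\Delta(T)=o(T)$, and (1) and (5) show that $q$ is supported. ∎

Together, (1) and (5) bound the shortfall of each client in *every* window. Some dependence on $\Delta(T)$ is inherent in the benchmark. Any scheduler with the original delay bounds has $U_S(I)\le R_S(I)+s$, so it leaves some set of clients short by at least $\Delta(T)-s$ in some window. The proof also applies to unequal delay bounds, if every client is allowed the delay $Ns+1$.

Next we show that this delay cannot be reduced.

**Theorem 2.** *Let $N,\tau\ge2$. There is a system with $N$ independent streams of a common period and reliable links, a vector $q\in\mathcal C(\tau)$, and a number $\rho<1$, such that no online policy with delay bound $N(\tau-1)$ supports $\rho q$.*

*Proof.* We describe the traffic for a general online delay bound $D\ge s$, since it is used again in Section 7. A cycle has $N+1$ phases of $D$ slots each. In phase $k\le N$, client $k$ generates one packet per slot. In the last slot of that phase, it may also generate a *burst* of $s$ more packets. The final phase is silent.

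The chain decides at the start of each cycle which bursts will occur. An informed policy can thus discard every burst except the last of the cycle, and send all other packets in order of generation. No packet is sent at an age above $s$. Let $q$ be the resulting throughput vector.

Consider an online policy, and condition on the history before a cycle. Let $E_k$ be the event that bursts $1,\dots,k$ all occur, and let $L_k$ count the lost packets of client $k$. On $E_N$, there are $ND+Ns$ packets and only $ND+D-1$ usable slots. Hence $\sum_kL_k\ge Ns-D+1$ on $E_N$.

Moreover, $L_k$ is determined before the last slot of phase $k+1$, and until then the arrivals are the same throughout $E_k$. So $E[L_k\mid E_k]=E[L_k\mid E_N]$. With values $v_k=1/\Pr(E_k)$, the expected value lost is
$$\sum_kv_kE[L_k]\ge\sum_kE[L_k\mid E_k]\ge Ns-D+1. \tag{6}$$

Now take $D=Ns$ and $\eta=1/(sN^2)$. Let the bursts occur independently, with probabilities $\xi_1=\eta$ and $\xi_k=\eta\,\xi_1\cdots\xi_{k-1}$. The informed policy loses burst $k$ only if a later burst also occurs. Its expected loss is at most
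$$s\sum_{k<j}v_k\xi_k\xi_j=s\sum_{k<j}\frac{\xi_j}{\xi_1\cdots\xi_{k-1}}\le\frac{s\eta N^2}{2}=\frac12 .$$
By (6), every online policy loses at least 1. Lemma 2 completes the proof. ∎

## 6. The General Case: Priced Admission and Its Order Optimality

DRL imposes one long delay on everybody, which is unsuitable when some clients need much shorter delays than others. We now give client $n$ the delay bound $\beta\tau_n$, where $\beta\ge2$ is an integer. Put
$$\lambda=\sqrt{3\beta/2}-\tfrac12,\qquad \rho_\beta=\Big(1-\sqrt{3/(2\beta)}\Big)^2\ge1-\sqrt{6/\beta}.$$

**Definition 2.** The *value* of packet $i$ is $c_i=d_{n(i)}(r_i-1)$. Its *urgency* is $h_i=c_i/(\lambda\tau_{n(i)})$.

The *Priced Admission* (PA) policy keeps one queue. An admitted packet stays there until it has had either a successful attempt or $\tau_{n(i)}$ attempts. It thus takes $\ell_i=\min\{\gamma_i,\tau_{n(i)}\}$ attempts, and we write $\mu_i=E\ell_i$. After $k$ failures, a queued packet $j$ of client $n$ has $\bar\ell_j=(1-(1-p_n)^{\tau_n-k})/p_n$ attempts left in expectation. In each slot, PA does the following.

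1. It examines the new packets one at a time, and admits packet $i$ if its *price*
$$\pi_i=\sum_{j\text{ in the queue}}\min\{h_i,h_j\}\,\bar\ell_j$$
is less than $c_i$.
2. It makes an attempt for a queued packet of largest urgency. If the age of that packet is at least $\beta\tau_{n(i)}$, the attempt is only *simulated*. Nothing is sent, no debt is repaid, and a coin with success probability $p_{n(i)}$ supplies the outcome.

PA is oblivious and respects the delay bounds $\beta\tau$. Its analysis has two parts. The first reduces supporting a vector to collecting enough debt-weighted service.

Let $T_k=k(k+1)/2$, $I_k=(T_{k-1},T_k]$ and $V_k=V(I_k,d(T_{k-1}))$. PA does not use these intervals. Constants in $O(\cdot)$ may depend on the system and on $\beta$.

**Lemma 4.** *Let $0<\rho\le1$ and $q\in\rho\mathcal P(\tau)$. An online policy supports $q$ if, as $K\to\infty$,*
$$E\sum_{t\le T_K}d(t-1)\cdot u(t)\ \ge\ \rho\sum_{k\le K}EV_k-O(K^3). \tag{7}$$

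*Proof.* Condition on the history up to $T_{k-1}$, and apply (3), Lemma 1 and $w(S)\le\rho f(S)$. The debts are at most $T_k$ and change by at most $k$ within $I_k$. Hence
$$\rho\,EV_k\ge k\,E[d(T_{k-1})\cdot w]-K_0T_k\ge E\sum_{t\in I_k}d(t-1)\cdot w-O(k^2).$$
Definition 1 gives
$$\|d(t)\|^2\le\|d(t-1)\|^2+2\,d(t-1)\cdot(w-u(t))+N .$$
Summing over $t$ and using (7), we get $E\|d(T_K)\|^2=O(K^3)$. So $\Pr(\|d(T_K)\|>\varepsilon T_K)=O(1/K)$ for each $\varepsilon>0$. By the Borel–Cantelli lemma, $d(T_K)/T_K\to0$ almost surely along $K=j^2$. Since $T_{(j+1)^2}/T_{j^2}\to1$ and debts change by at most one per slot, $d(t)=o(t)$ almost surely. ∎

The second part compares PA with a fractional schedule that obeys the original delay bounds. It holds for arbitrary arrivals and values.

**Lemma 5.** *Fix a finite arrival sequence. Let the values $c_i\ge0$ be bounded, and let numbers $x_{it}\ge0$, for $t\in W_i$, satisfy*
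$$\sum_tx_{it}\le\mu_i,\qquad\sum_ix_{it}\le1 .$$
*Both $c_i$ and $x_{it}$ may depend on the arrival sequence and on the outcomes before slot $r_i$. Let $A_0$ be the total value of the attempts of PA that are not simulated, where each attempt of packet $i$ has value $c_i$. Then*
$$EA_0\ge\rho_\beta\,E\sum_{i,t}c_ix_{it}.$$

*Proof.* Call each of the $\ell_i$ attempts of an admitted packet *outstanding* from the admission until it is made. Let $y(t)$ be the total urgency of the attempts outstanding at the end of slot $t$. Define
$$A=\sum_{i\text{ admitted}}c_i\ell_i,\qquad Y=\sum_ty(t),\qquad\alpha_i=(c_i-\pi_i)^+,\qquad\Omega=E\Big[\sum_i\mu_i\alpha_i+Y\Big].$$
Let $\Pi_i$ be the sum defining $\pi_i$, with each $\bar\ell_j$ replaced by the actual number of remaining attempts. Given the history when $i$ is examined, $\Pi_i$ has mean $\pi_i$ and is independent of $\ell_i$.

*Upper bound on $\Omega$.* An attempt of packet $i$ made at age $k$ contributes $kh_i$ to $Y$. PA makes an attempt whenever its queue is nonempty. So $Y$ has one term for each pair of attempts that are ever outstanding together, namely the urgency of the one made later.

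If the two attempts belong to different packets, this term is the smaller urgency, by rule 2. Both attempts were outstanding when the second of the two packets was admitted. Such pairs therefore contribute $\sum_{i\text{ admitted}}\ell_i\Pi_i$. The pairs within packet $i$ contribute $h_i\ell_i(\ell_i-1)/2\le c_i\ell_i/(2\lambda)$. Since
$$E\sum_i\mu_i\alpha_i=EA-E\sum_{i\text{ admitted}}\ell_i\Pi_i,$$
we obtain
$$\Omega\le\Big(1+\frac1{2\lambda}\Big)EA. \tag{8}$$

*Lower bound on $\Omega$.* Let $t\in W_i$. At most $\tau_{n(i)}$ attempts are made in slots $r_i,\dots,t$, and each removes at most $h_i$ from the sum defining $\Pi_i$. Hence $y(t)\ge\Pi_i-c_i/\lambda$. The constraints on $x$ give
$$\Omega\ge E\sum_{i,t}x_{it}\big(\alpha_i+y(t)\big)\ge E\sum_{i,t}x_{it}\Big(c_i-\pi_i+\Pi_i-\frac{c_i}\lambda\Big)=\Big(1-\frac1\lambda\Big)E\sum_{i,t}c_ix_{it}. \tag{9}$$
The equality uses the fact that $x_{it}$ is already determined when $i$ is examined.

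*Simulated attempts.* A simulated attempt of packet $i$ contributes at least $\beta\tau_{n(i)}h_i=\beta c_i/\lambda$ to $Y$. So $A-A_0\le\lambda Y/\beta$. By (8) and $EY\le\Omega$,
$$EA_0\ge\lambda\Big(\frac1{\lambda+1/2}-\frac1\beta\Big)\Omega .$$
The coefficient is positive, and $(\lambda-1)\big(\frac1{\lambda+1/2}-\frac1\beta\big)=\rho_\beta$. Now (9) gives the lemma. ∎

**Theorem 3.** *For every system and every integer $\beta\ge2$, PA supports every vector in $\rho_\beta\mathcal P(\tau)$ with delay bounds $\beta\tau$. Hence*
$$\rho_\beta\,\mathcal C(\tau)\subseteq\rho_\beta\,\mathcal P(\tau)\subseteq\mathcal C(\beta\tau).$$

*Proof.* We verify (7). Fix $K$ and suppress all arrivals after $T_K$. This does not affect the first $T_K$ slots.

For the packets generated in $I_k$, draw independent copies of the $\gamma_i$. For these copies, choose by a fixed rule an assignment of largest weight under $d(T_{k-1})$. Delete the at most $s$ slots that it uses after $T_k$. Let $x_{it}$ be the probability, over the copies alone, that packet $i$ receives slot $t$. Given the arrivals, these numbers satisfy the conditions of Lemma 5.

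The copies have the same law as the $\gamma_i$, and $|c_i-d_{n(i)}(T_{k-1})|\le k$. Therefore
$$E\sum_{i:\,r_i\in I_k}\sum_tc_ix_{it}\ge EV_k-sT_k-k^2 .$$
Lemma 5 gives $EA_0\ge\rho_\beta\sum_{k\le K}EV_k-O(K^3)$.

When packet $i$ is actually sent in slot $t$, we have $|c_i-d_{n(i)}(t-1)|\le\beta(s+1)$. At most $\beta(s+1)$ transmissions occur after $T_K$, each of value at most $T_K$. Thus $A_0$ differs from $\sum_{t\le T_K}d(t-1)\cdot u(t)$ by $O(K^2)$, and Lemma 4 applies. ∎

The square root is unavoidable. In the next construction, the cost of using a slot moves like a random walk. An informed AP profits from each downward step, whereas an online AP gains nothing by waiting.

**Theorem 4.** *Let $m\ge2$ and $\beta\ge1$ be integers, and let*
$$\rho>1-\frac{m-1}{2\beta+4m^2}.$$
*There is a system with $m+1$ dependent streams, reliable links and two distinct delay bounds, and a vector $q\in\mathcal C(\tau)$, such that no online policy with delay bounds $\beta\tau$ supports $\rho q$. For $m=\lfloor\sqrt\beta\rfloor+1$, one may take $\rho=1-1/(20\sqrt\beta)$.*

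*Proof.* Let $H$ be a large integer. Clients $1,\dots,m$ are *urgent*: client $n$ has delay bound 1 and value $n/m$. The last client is *patient*, with delay bound $H+1$ and value 1.

Each slot has a level $X(t)\in\{0,\dots,m\}$. If $X(t)\ge1$, client $X(t)$ generates one packet, and the other urgent clients generate none. At level 0, all urgent clients are silent. Put $v(t)=X(t)/m$.

A cycle starts at level 0 and proceeds in rounds of $2H$ slots. The patient client generates one packet in each slot of the first half of a round. The level changes only at the middle of a round. It then moves by $+1$ or $-1$ with equal probability, except that from 0 it moves to 1. After the round in which the level reaches $m$, the cycle ends with $\beta(H+1)$ further slots at level $m$, in which no patient packets are generated.

Let $\nu$ be the number of rounds. The squared level minus the number of moves is a martingale, so $E\nu=m^2$. The number of downward moves is $(\nu-m)/2$, and $\nu$ has an exponential tail. Summing over one cycle, define
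$$B=\sum_tv(t)+\sum_{i\text{ patient}}\big(1-v(r_i)\big).$$
A round whose two halves have values $v$ and $v'$ contributes $H(1+v')$ to $B$.

*An informed policy.* Let the chain draw each move at the start of its round. The policy sends the $H$ patient packets in the half with the lower level, at age $0$ or $H$. In all other slots it sends urgent packets. It collects $H(1+\max\{v,v'\})$ in a round, so it gains $H/m$ over $B$ at every downward move. Its expected value per cycle is
$$V^*=EB+\frac{H(m-1)}2,\qquad\text{and}\qquad V^*\le2Hm^2+\beta(H+1).$$
Let $q$ be its throughput vector.

*Online policies.* Every patient packet expires within its own cycle. Let $t_i$ be the slot in which patient packet $i$ is sent. If it is never sent, let $t_i$ be the last slot of the cycle, where $v=1$.

The half-rounds and the final stretch divide the cycle into $2\nu+1$ segments of constant level. Outside the first $\beta-1$ slots of a segment, an urgent packet sent in slot $t$ has value $v(t)$. The value delivered during the cycle is therefore at most
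$$\sum_tv(t)+\sum_{i\text{ patient}}\big(1-v(t_i)\big)+\beta(2\nu+1).$$
Within the cycle, $v(t)$ is a bounded submartingale with respect to the observations and random choices of the policy. Each $t_i\ge r_i$ is a stopping time. By optional stopping, the conditional mean of $v(t_i)$ at time $r_i$ is at least $v(r_i)$. So the expected value delivered, given the history before the cycle, is at most $V'=EB+\beta(2m^2+1)$.

It follows that
$$\limsup_{H\to\infty}\frac{V'}{V^*}\le1-\frac{m-1}{2\beta+4m^2},$$
and Lemma 2 applies for large $H$. Finally, if $m-1=\lfloor\sqrt\beta\rfloor$, then $2\beta<4(m-1)\sqrt\beta$ and $4m^2\le16(m-1)\sqrt\beta$. This gives the last statement. ∎

With $m=2$, Theorem 4 shows that no finite $\beta$ removes the worst-case loss for three clients with unequal delay bounds. For three clients with equal bounds, $\beta=3$ suffices by Theorem 1.

The results also have a form without debts. Take reliable links and arbitrary packet values in Lemma 5, and use the input distribution of Theorem 4. Then online weighted packet scheduling with windows stretched by $\beta\ge2$ has optimal competitive ratio $1+\Theta(1/\sqrt\beta)$, with or without randomization.

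In our converses, the traffic state reveals some future arrivals. The same arrivals can also be generated by a chain that makes each random choice only when it becomes visible. Informed policies are then online, while $\mathcal P(\tau)$ is unchanged. Thus Theorems 2 and 4 also show that the inclusions of $\mathcal P(\tau)$ in Theorems 1 and 3 are tight, exactly and in order respectively.

The last example shows that EPDF can fail even when the traffic state reveals nothing, contrary to Theorem 4 of [1].

**Example 1.** EPDF adds $Mw_n$ to each debt every $M$ slots, and serves the earliest deadline among clients with positive debt. Let client 1 generate a packet in every slot, with $\tau_1=1$, $p_1=1$ and $q_1=0.5$. Let client 2 generate a packet independently with probability $0.1$ in each slot, with $\tau_2=2$, $p_2=0.5$ and $q_2=0.07$. Giving priority to the newest packet of client 2 yields throughputs of at least $0.8$ and $0.0725$. So $q$ is strictly feasible.

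Under EPDF, for any $M$, the debt of client 1 is positive in at least half of the slots in the long run. Whether it is positive does not depend on the arrivals in that slot. A packet of client 2 generated in such a slot gets at most one attempt, and any other gets at most two. The expected throughput of client 2 is therefore at most $0.1\,(\frac12\cdot\frac12+\frac12\cdot\frac34)=0.0625<q_2$. □

## 7. Impact of Delay Heterogeneity and of the Number of Clients

Theorem 4 uses unequal delay bounds and about $\sqrt\beta$ clients. We show that the first feature is necessary and that, for reliable links, so is the second.

### 7.1 Impact of Delay Heterogeneity

**Theorem 5.** *Consider systems with a common delay bound $\tau$, and policies with delay bound $\beta\tau$, where $\beta\ge2$ is an integer.*

*(a) An oblivious policy supports every vector in $\frac{\beta}{\beta+2}\mathcal P(\tau)$.*

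*(b) For each $\rho>\frac{4\beta}{4\beta+1}$, there is such a system with dependent streams and reliable links, and a vector $q\in\mathcal C(\tau)$, such that no online policy supports $\rho q$.*

*Proof.* (a) Divide time into periods of $F=\lfloor\beta\tau/2\rfloor\ge\beta s/2$ slots. Serve the packets of each period $J$ during the next period, with strict priority by the debts at the start of that next period, and then drop them. All ages are below $2F\le\beta\tau$.

A set $S$ of highest-priority clients receives $\min\{F,\sum\gamma_i\}$ slots, where the sum is over its packets from $J$. By (2), this is at least
$$\frac F{F+s}R_S(J)\ge\frac\beta{\beta+2}R_S(J).$$
By (3), the service weighted by these debts $d$ is at least $\frac\beta{\beta+2}V(J,d)$.

Sum over the periods that are both generated and served within $I_k$, and use the subadditivity of $V$ in its interval. The $O(1)$ omitted slots have weights $O(k^2)$. Changing the time at which the debts are read alters each of the $O(k)$ other weights by at most $k$. The error for $I_k$ is thus $O(k^2)$, so (7) holds.

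(b) Use the cycles of Theorem 2 with $D=\beta\tau$, with one change. Each burst occurs with probability $1/2$ given all earlier ones, and the cycle is silent after the first missing burst. The informed policy and the proof of (6) still apply, now with $v_k=2^k$.

The expected value generated per cycle is $N(2D+s)$. The informed policy loses at most $Ns/2$, and every online policy loses at least $Ns-D$. In Lemma 2, therefore,
$$\frac{V'}{V^*}\le\frac{(2N+1)D}{N(2D+s/2)} .$$
The right side tends to $4\beta/(4\beta+1)$ as $N,s\to\infty$. ∎

### 7.2 Impact of the Number of Clients

**Theorem 6.** *For $N$ clients with reliable links and arbitrary delay bounds, and for any integer $\beta>N$, an oblivious policy with delay bounds $\beta\tau$ supports every vector in $(1-N/\beta)\mathcal P(\tau)$.*

*Proof.* Put $\eta=N/\beta$. The policy treats each interval $I_k$ separately. Order its packets by client, in decreasing order of $d(T_{k-1})$, and then by generation time, with fixed tie-breaking. Let $\mathcal B(t)$ be the assignable set that the greedy algorithm selects, in this order, from the packets of $I_k$ generated up to slot $t$. A packet that is rejected at time $t$ is spanned in the matroid by packets that precede it. It is therefore rejected at all later times.

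Let $g_n(t)$ count the packets of client $n$ in $\mathcal B(t)$, and put $\hat g_n(t)=\max_{t'\le t}g_n(t')$. By the preceding observation, for $a\le t$,
$$g_n(t)-g_n(a)\le\big|\{i\in\mathcal B(t):n(i)=n,\ r_i\in(a,t]\}\big| . \tag{10}$$
In particular, $\hat g_n$ grows in a slot by at most the number of new packets of client $n$. The AP can thus admit new packets so that their total for client $n$ is always $\lfloor(1-\eta)\hat g_n(t)\rfloor$. It serves them by EDF with delay bounds $\beta\tau$.

We claim that EDF, if allowed to finish, would deliver all admitted packets. By Hall's theorem and the optimality of EDF, it suffices to show that no interval $J=(a,b]$ contains more than $|J|$ of their stretched windows. Only clients with $\tau_n\le\sigma:=|J|/\beta$ can contribute, so we may assume $\sigma\ge1$.

For each such client, let $t_n$ maximize $g_n$ on $[a,b]$. Let $Q_n$ be the set in (10) with $t=t_n$. Then $\hat g_n(b)-\hat g_n(a)\le|Q_n|$. The points $t_n$ cut $(a,\max_nt_n]$ into at most $N$ pieces.

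Consider a piece with right endpoint $t$. A packet of $Q_n$ generated in it belongs to $\mathcal B(t_n)$, where $t_n\ge t$, and hence to $\mathcal B(t)$. Since $\mathcal B(t)$ is assignable, a piece of length $L$ contains at most $L+\sigma-1$ packets of $\bigcup_nQ_n$. Rounding adds at most one packet per client. The number of stretched windows in $J$ is thus at most
$$(1-\eta)\big(|J|+N(\sigma-1)\big)+N\le(1-\eta)|J|+N\sigma=|J| .$$

At the end of $I_k$, the AP drops the at most $\beta(s+1)$ admitted packets that remain. The set $\mathcal B(T_k)$ has weight $V_k$, so
$$\sum_{t\in I_k}d(t-1)\cdot u(t)\ge(1-\eta)V_k-O(k^2).$$
Lemma 4 completes the proof. ∎

For $N\ge3$, apply Theorem 4 with $m=\min\{N-1,\lfloor\sqrt\beta\rfloor+1\}$, and leave any further clients silent. If $m=N-1$, then $m\le2\sqrt\beta$, and the worst-case loss is at least $(N-2)/(18\beta)\ge N/(54\beta)$. Otherwise it is at least $1/(20\sqrt\beta)$. Together with Theorems 3 and 6, this gives the worst-case loss $\Theta(\min\{N/\beta,1/\sqrt\beta\})$ for reliable links.

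## 8. Conclusions

We have determined how much buffering lets an AP that sees only packets match the capacity of an informed AP at the original delay bounds. For a common delay bound, the worst-case answer is exactly $N(\tau-1)+1$ slots. For general delay bounds, stretching each by $\beta$ leaves a worst-case loss of order $1/\sqrt\beta$. Oblivious policies attain both results over unreliable links, and both hold for the whole idle-time polytope.

Three questions remain open: the constant in the square-root law, whether independent streams allow a smaller order of loss, and whether Theorem 6 extends to unreliable links. Our results are analytical, and the policies have not been tested on video traces.
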